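\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A sharp L\'evy inequality for exit rates]{A sharp L\'evy inequality for Brownian exit rates in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By L\'evy's theorem, every continuous function on the round sphere $\Sp^n$ has a level set whose $\delta$-tube has at least the volume of the $\delta$-tube around an equator. We prove the corresponding sharp statement for Brownian motion in dimensions $n\geq 17$: for every continuous function and every $\delta\in(0,\pi/2)$, there is a level set whose closed $\delta$-tube has first Dirichlet eigenvalue at most that of the equatorial tube. No minimality or regularity is assumed. In contrast with L\'evy's theorem, the median level does not always work.

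The same inequality holds on closed $n$-manifolds with curvature operator at least $1$, for $n\geq 17$, provided that $\delta\geq 6/n$ when $n$ is odd. Its Gaussian analogue holds in every dimension. The test function comes from a differential form solving a nonlinear Dirac equation, and the level is selected by a winding number.
\end{abstract}
\maketitle

\section{Introduction}

Let $M$ be a closed connected Riemannian manifold and let $X_t$ be the Brownian motion generated by its Laplacian. For a compact set $K\subset M$, write $\tau_K=\inf\{t>0: X_t\notin K\}$ for the exit time. The probability of not having left $K$ decays exponentially in time, and the \emph{exit rate} is the first Dirichlet eigenvalue
\begin{equation}\label{lambda}
\lambda_1(K)=\inf\Big\{\int_M|\nabla r|^2:\ r\in H^1(M),\ \int_M r^2=1,\ r=0 \text{ a.e. on } M\setminus K\Big\}.
\end{equation}
We are interested in the closed tubes $T_\delta(\Sigma)=\{x:\operatorname{dist}(x,\Sigma)\leq\delta\}$ around closed sets $\Sigma\subset M$, with $0<\delta<\pi/2$.

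The model is the tube around an equator $\Sp^{n-1}$ of the unit sphere $\Sp^n$. In high dimension it contains almost all the volume. This fact is useful because it does not depend on the shape of the equator. L\'evy's theorem (see \cite{MS}) says that if $F\colon\Sp^n\to\R$ is any continuous function and $y$ is its median, then
\begin{equation}\label{levy}
\vol T_\delta(F^{-1}(y))\geq \vol T_\delta(\Sp^{n-1}).
\end{equation}
Gromov's waist theorem \cite{Gwaist} extends \eqref{levy} to maps into $\R^k$.

Bessa, Gimeno and Palmer \cite{BGP} showed that exit times concentrate too. The mean exit time from $T_\delta(\Sp^{n-1})$, starting at distance $s$ from the equator, is
\begin{equation}\label{U}
U_{\delta,n}(s)=\int_s^\delta\frac{1}{\cos^{n-1}\sigma}\int_0^\sigma\cos^{n-1}l\,dl\,d\sigma ,
\end{equation}
and it tends to infinity with $n$. They proved that $U_{\delta,n}$ bounds from below the mean exit time from the tube around a closed embedded \emph{minimal} hypersurface, when $\operatorname{Ric}\geq n-1$ and $\delta$ is below the focal distance. They also proved this comparison for all exit moments, and therefore for the exit rate. Volume concentration around minimal hypersurfaces of the sphere has since been derived from exit times in \cite{GP}, and minimal submanifolds of higher codimension are treated in \cite{GT}.

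These results rely on the vanishing of the mean curvature. They leave open whether there is a Brownian form of \eqref{levy} itself, valid for an arbitrary function and with the equator as the exact extremal. Our main theorem gives one. Set
\[
\lambda_{\delta,n}=\lambda_1\big(T_\delta(\Sp^{n-1})\big).
\]

\begin{theorem}\label{main}
Let $n\geq 17$ and $\delta\in(0,\pi/2)$.
\begin{itemize}
\item[i)] For every continuous function $F\colon\Sp^n\to\R$ there is $y\in\R$ such that
\begin{equation}\label{mainineq}
\lambda_1\big(T_\delta(F^{-1}(y))\big)\leq\lambda_{\delta,n}.
\end{equation}
\item[ii)] The constant is optimal. If $F(x)=x_{n+1}$, then $\lambda_1(T_\delta(F^{-1}(y)))\geq\lambda_{\delta,n}$ for every $y$, with equality only for $y=0$.
\end{itemize}
\end{theorem}

In particular, if $F$ is $1$-Lipschitz, then $\lambda_1(\{|F-y|\leq\delta\})\leq\lambda_{\delta,n}$ for some $y$. In terms of exit times the theorem reads as follows.

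\begin{cor}\label{exit}
Let $n\geq17$, let $F$, $\delta$, $y$ be as in Theorem \ref{main} i), and put $K=T_\delta(F^{-1}(y))$.
\begin{itemize}
\item[i)] There is an initial distribution $\nu$ on $K$ such that, for all $t\geq0$ and $k\geq1$,
\[
\mathbb{P}_\nu(\tau_K\geq t)\geq e^{-\lambda_{\delta,n}t},\qquad \mathbb{E}_\nu[\tau_K^k]\geq k!\,\lambda_{\delta,n}^{-k}.
\]
\item[ii)] For fixed $\delta$ and $n\to\infty$,
\[
\lambda_{\delta,n}^{-1}\sim U_{\delta,n}(0)\sim\frac{\sqrt{\pi/2}}{n^{3/2}\sin\delta\,\cos^{n-2}\delta}.
\]
\end{itemize}
\end{cor}

\begin{remark}\label{median}
Exponentially small bounds for $\lambda_1$ can be obtained from \eqref{levy} with a cut-off function. The sharp bound is of a different nature, since \emph{it fails at the median}. Take $F=x_{n+1}^2$ and $\delta$ small. The tube around the median level consists of two disjoint non-equatorial bands, so its eigenvalue exceeds $\lambda_{\delta,n}$ by Theorem \ref{main} ii).
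\end{remark}

Letting the dimension grow, we obtain a result for the Ornstein--Uhlenbeck process. For a closed set $K\subset\R^k$, define $\lambda_1^\gamma(K)$ as in \eqref{lambda}, using the standard Gaussian measure $\gamma$.

\begin{cor}\label{gauss}
Let $k\geq1$ and $\delta>0$. For every continuous $F\colon\R^k\to\R$ there is $y\in\R$ such that
\[
\lambda_1^\gamma\big(T_\delta(F^{-1}(y))\big)\leq\lambda_1^\gamma\big(\R^{k-1}\times[-\delta,\delta]\big).
\]
\end{cor}

Our second theorem replaces the sphere by a manifold of variable curvature.

\begin{theorem}\label{curv}
Let $M$ be a closed connected Riemannian manifold of dimension $n\geq17$ with curvature operator at least $1$. Let $\delta\in(0,\pi/2)$, and assume that $\delta\geq6/n$ if $n$ is odd. Then every continuous $F\colon M\to\R$ has a level $y$ satisfying \eqref{mainineq}.
\end{theorem}

\begin{remark}
The level $y$ may depend on $\delta$. The number $17$ comes from rough estimates, and we make no claim for $n\leq16$. We do not know whether $\operatorname{Ric}\geq n-1$ suffices in Theorem \ref{curv}; our proof uses forms of all degrees.
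\end{remark}

Sharp upper bounds for the eigenvalue of a tube without a minimality assumption have been studied for curves in $\R^2$ and surfaces in $\R^3$; see \cite{EHL}, \cite{DEK} and the recent \cite{QL}. In higher dimension the closest results come from scalar curvature geometry. The spectral band inequalities of Gromov \cite{Gprod} and of Hirsch, Kazaras, Khuri and Zhang \cite{HKKZ} bound the eigenvalue of a toric band in terms of its width. There the obstruction lies in the topology of one band, and the bound is of order $\delta^{-2}$. Here no single tube is obstructed, and the optimal bound is exponentially small in $n$.

We borrow three devices from that subject: Dirac operators with a potential depending on a distance function \cite{Ce,Ze}, the Dirac operator on forms as used in Llarull's theorem \cite{Ll}, and a spectral flow between two connections on odd-dimensional spheres \cite{LSW}. The new ingredient is a potential which depends on the \emph{direction} of the solution in the exterior algebra. It is chosen in Proposition \ref{point} so that the Bochner formula loses nothing on the equatorial tube. The resulting equation is nonlinear, and a winding number shows that it has a nonzero solution for some level $y$. The norms of such solutions converge to the required test function.

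\section{Tubes, forms and the Dirac operator}\label{prelim}

In this section and the next, $n\geq17$ and $\lambda=\lambda_{\delta,n}$, and $M$ is a closed connected $n$-manifold with curvature operator at least $1$, for instance $\Sp^n$.

\subsection{The equatorial tube}
The first eigenfunction of $T_\delta(\Sp^{n-1})$ is an even function $\varphi(s)$ of the latitude. It is positive on $(-\delta,\delta)$, vanishes at $\pm\delta$ and satisfies $(\cos^{n-1}s\,\varphi')'=-\lambda\cos^{n-1}s\,\varphi$. We write
\[
a=a(s)=\varphi'(s)/\varphi(s),\qquad b=b(s)=\tan s .
\]
Since $\varphi$ decreases on $[0,\delta]$,
\begin{equation}\label{riccati}
ab\leq0,\qquad |a'|=-a'=\lambda+a^2-(n-1)ab,
\end{equation}
and $|a'(s)|\to\infty$ as $|s|\to\delta$.

\subsection{An integral inequality}
Let $\Lambda$ be the bundle of complex differential forms of all degrees. We denote by $\ip{\cdot}{\cdot}$ the \emph{real part} of its Hermitian product. For an orthonormal frame $e_1,\dots,e_n$ put $c_i=e_i\wedge+\iota_{e_i}$. These operators are Hermitian, and $c_ic_j+c_jc_i=2\delta_{ij}$. The operator
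\[
D=\sum_i c_i\nabla_i=d-d^*
\]
is elliptic and skew-adjoint. The Bochner formula reads
\begin{equation}\label{bochner}
\int_M|D\psi|^2=\int_M|\nabla\psi|^2+\ip{\W\psi}{\psi}.
\end{equation}
The endomorphism $\W$ preserves degrees, and $\W\geq p(n-p)$ on $p$-forms by the theorem of Gallot and Meyer \cite{GM}. So harmonic forms occur only in degrees $0$ and $n$.

Let $V$ be a Euclidean space carrying symmetric operators $c_i$ with the above relations. Let $Z(s,u)\in V$ depend on a real number $s$ and a unit vector $u\in V$. For $X\in\R^n$ define
\begin{equation}\label{G}
\begin{gathered}
v_i=\ip{Z}{c_iu},\qquad T_i=\tfrac12\nabla^S v_i-(c_iZ)^\perp,\\
\G[Z](s,u,X)=|Z|^2-\sum_i|T_i|^2+\ip{\partial_s v}{X}.
\end{gathered}
\end{equation}
Here $\nabla^S$ is the gradient in $u$ on the unit sphere of $V$, and $\perp$ is the projection onto $u^\perp$.

Take $V=\Lambda^*\C^n$, and let $s$ range over a compact interval $I$. We call $Z$ \emph{admissible} if it is continuous, $O(n)$-equivariant, and its domain is a finite union of closed sets on each of which $Z$ is the restriction of a smooth map. Such a $Z$ is Lipschitz, makes sense on every fibre of $\Lambda$, and commutes with parallel transport.

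\begin{lemma}\label{integral}
Let $Z$ be admissible and let $s\colon M\to I$ be Lipschitz. Let $\psi\in H^1(\Lambda)$, and write $r=|\psi|$ and $u=\psi/r$. If $D\psi=rZ(s,u)$, then
\[
\int_M|\nabla r|^2+r^2\big(\ip{\W u}{u}+\G[Z](s,u,\nabla s)\big)\leq0 .
\]
\end{lemma}

\begin{proof}
The vector field $r^2v(s,u)$ belongs to $W^{1,1}$. Two Sobolev functions have the same derivative a.e.\ on the set where they agree. Hence the chain rule holds a.e.\ on each smooth piece of $Z$, and the set $\{\psi=0\}$ contributes nothing. Pairing the equation with $Z$ gives
\[
\ip{\nabla r}{v}+r\sum_i\ip{\nabla_iu}{c_iZ}=r|Z|^2 .
\]
As $\nabla_iu\perp u$, it follows that
\[
\operatorname{div}(r^2v)=r^2\Big(2|Z|^2+\ip{\partial_sv}{\nabla s}+2\sum_i\ip{T_i}{\nabla_iu}\Big).
\]
The integral of this expression is zero. Combining it with \eqref{bochner} and with $|\nabla\psi|^2=|\nabla r|^2+r^2|\nabla u|^2$, we get
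\[
\int_M|\nabla r|^2+r^2\Big(\sum_i|\nabla_iu+T_i|^2+\ip{\W u}{u}+\G[Z]\Big)=0. \qedhere
\]
\end{proof}

\subsection{A winding number}
Let $N_p$ be a norm-continuous loop of bounded complex linear operators on $L^2(\Lambda)$ such that each $D-N_p\colon H^1\to L^2$ is invertible. Then $(D-N_p)(D+1)^{-1}$ is a loop in the group of invertible operators of the form identity plus compact. This group has fundamental group $\mathbb Z$ \cite{Pa}, and we call the class of the loop the \emph{winding number} of $D-N_p$.

Let $\Pi_l$ be the projection onto the sum $H_l$ of the first $l$ eigenspaces of the Hodge Laplacian. For large $l$, the winding number is that of the scalar loop $\det(\Pi_l(D-N_p)|_{H_l})$. It is also the class of $(D-N_p)(D-N_{p_0})^{-1}$. Since the unitary group of $L^2$ is connected, two such loops which are conjugate by a fixed smooth unitary automorphism of $\Lambda$ have the same winding number.

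The next lemma is a form of a principle familiar in bifurcation theory; compare \cite{Ize}.

\begin{lemma}\label{winding}
Let $Q$ be a closed rectangle and let $N\colon Q\times L^2\to L^2$ be continuous, with $\|N(p,\psi)\|\leq C\|\psi\|$ and $N(p,c\psi)=cN(p,\psi)$ for $c\in\C$. Suppose that for $p\in\partial Q$ the map $N_p=N(p,\cdot)$ is linear and norm-continuous in $p$. If for every $p\in Q$ the equation $D\psi=N(p,\psi)$ has only the zero solution, then the loop $D-N_p$, $p\in\partial Q$, has winding number zero.
\end{lemma}

\begin{proof}
The operators $D-N_p$ are injective and of index zero, hence invertible. For large $l$, the map $\Phi(p,\psi)=\Pi_l(D\psi-N(p,\psi))$ does not vanish on $Q\times(H_l\setminus0)$. Otherwise, normalized zeros would be bounded in $H^1$, and a subsequence would converge to a nonzero solution.

Let $d=\dim H_l$. Glue two copies of $Q\times H_l$ along $\partial Q$ by the linear maps $\Phi(p,\cdot)$. This gives a vector bundle $E$ over $\Sp^2$ whose Chern number is, up to sign, the winding number. The maps $\Phi(p,\psi)$ on one copy and $\psi$ on the other form a nowhere vanishing section of $E\otimes\mathcal O(1)$ over $\Sp^2\times\C P^{d-1}$. With $x=c_1(\mathcal O(1))$, the Euler class of this bundle is $x^d+c_1(E)x^{d-1}=c_1(E)x^{d-1}$. Therefore $c_1(E)=0$.
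\end{proof}

\section{Proof of Theorem \ref{main}}\label{proofmain}

\subsection{The potential}
Let $V=V_0\oplus V_1\oplus V_2$ be an orthogonal decomposition such that
\begin{equation}\label{splitting}
c_iV_0\subset V_1,\qquad c_iV_0\perp c_jV_0\quad(i\neq j),\qquad c_iV_1\perp V_1 .
\end{equation}
The basic example is $\Lambda^*\C^n=\Lambda_0\oplus\Lambda_1\oplus\Lambda_2$, where $\Lambda_0$ consists of the degrees $0$ and $n$, $\Lambda_1$ of the degrees $1$ and $n-1$, and $\Lambda_2$ of all the others. Let $P$ and $R$ be the projections onto $V_0$ and $V_2$. Put $m=n-3$ and, for a unit vector $u$,
\[
f=|Pu|,\qquad g=\sqrt{1-f^2},\qquad \rho=|Ru|^2,\qquad w(u)=(n-1)g^2+m\rho .
\]
Thus $w$ is the quadratic form equal to $0$, $n-1$ and $2(n-2)$ on the three summands. For $g>0$ and $|s|<\delta$, put $\mu=\rho/g^2$ and define
\begin{equation}\label{Z}
Z(s,u)=h\,u-2b\min\{g/f,1\}\,Pu,
\end{equation}
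where
\begin{equation}\label{h}
h=\begin{cases}
\dfrac12\Big(a\,\dfrac fg+(a-mb)\,\dfrac gf-b\mu fg\Big)&\text{if } g\leq f,\\[3mm]
a-b\Big(\dfrac{n-1}2-2f^2+f^2\rho\Big)&\text{if } g\geq f.
\end{cases}
\end{equation}
Both formulas give $a-b(m/2+\mu/4)$ when $f=g$, so $Z$ is continuous.

\begin{prop}\label{point}
In each of the two regions, and for all $|X|\leq1$,
\[
\lambda+w(u)+\G[Z](s,u,X)\geq|a'|\,(1-|X|)+2b^2\rho .
\]
\end{prop}

\begin{proof}
Let $J_i=\ip{c_iu}{u}$. Then $|J|\leq1$ and $\nabla^SJ_i=2(c_iu)^\perp$. So the term $hu$ of $Z$ contributes $hJ_i$ to $v_i$ and $\frac12J_i\nabla^Sh$ to $T_i$.

\medskip
\noindent\emph{The region $g\leq f$.} Write $u=f\xi+g\omega$ with unit vectors $\xi\in V_0$ and $\omega\perp V_0$, and set $f=\cos\theta$, $g=\sin\theta$. Then $\mu=|R\omega|^2$. Put
\[
q_i=\ip{c_i\xi}{\omega},\qquad \zeta_i=Pc_i\omega-q_i\xi,\qquad \eta_i=c_i\xi-q_i\omega,\qquad \chi=R\omega-\mu\omega .
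\]
By \eqref{splitting} and Bessel's inequality, $\sum|Pc_i\omega|^2\leq1-\mu$. Hence
\begin{equation}\label{norms}
\sum|\zeta_i|^2\leq1-\mu-|q|^2,\quad \sum|\eta_i|^2=n-|q|^2,\quad |\chi|^2\leq\mu,\quad \ip{\chi}{\eta_i}=-\mu q_i .
\end{equation}

We first estimate the defect $\beta=1-|J|/(2fg)$. Rotate the frame so that $J_1=|J|$, and write $\omega=q_1c_1\xi+\omega'$. Then $\omega'=\omega_1+\omega_2$ with $\omega_k\in V_k$, $|\omega_2|^2=\mu$ and $\alpha^2:=|\omega_1|^2=1-\mu-q_1^2$. We have $|J|=2fgq_1+g^2\ip{c_1\omega'}{\omega'}$ and $1-q_1\geq(\alpha^2+\mu)/2$, so
\[
\beta\geq\frac{\alpha^2+\mu}2-\frac g{2f}\ip{c_1\omega'}{\omega'} .
\]
The last product is at most $\alpha^2+\mu$. Since $c_1V_1\perp V_1$, it is also at most $2\alpha\sqrt\mu+\mu\leq\alpha^2/2+3\mu$. The first bound gives $\beta\geq(1-g/f)\mu/2$, and the second gives $\beta\geq\alpha^2/4-\mu$. Using $f(f+g)\leq5/4$, $f^2\geq1/2$ and $\sum|\zeta_i|^2\leq\alpha^2$, we obtain
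\begin{equation}\label{defect}
\beta\geq\tfrac25(f^2-g^2)\mu\geq0,\qquad \frac{g^2}{f^2}\sum|\zeta_i|^2\leq4\beta+8g^2\mu .
\end{equation}
In particular $|J|\leq2fg$.

In this region $Z=hu-2bg\,\xi$ and $v=hJ-2bg^2q$. With $\partial_\theta=-g\xi+f\omega$ we have
\[
\nabla^Sq_i=\frac{\zeta_i}f+\frac{\eta_i}g,\qquad (c_i\xi)^\perp=\eta_i+fq_i\,\partial_\theta,\qquad \nabla^Sh=h_\theta\,\partial_\theta-bf\chi ,
\]
where $h_\theta$ is the derivative at fixed $\xi$ and $\omega$. Therefore
\begin{equation}\label{Tnear}
T_i=\tfrac12J_ih_\theta\,\partial_\theta-b\,\frac{g^2}f\,\zeta_i+b\big(g\eta_i-\tfrac12fJ_i\chi\big).
\end{equation}
The three summands are orthogonal. By \eqref{norms} and $|J|\leq2fg$,
\[
\sum|T_i|^2\leq(fgh_\theta)^2+b^2g^2\Big(\frac{g^2}{f^2}\sum|\zeta_i|^2+n-|q|^2+2f^2\mu+f^4\mu\Big).
\]
Next, $2fgh=a-bg^2(m+\mu f^2)$, so that
\[
|Z|^2=h^2-4bfgh+4b^2g^2=h^2-2ab+b^2g^2(2m+4+2f^2\mu),
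\]
\[
\ip{\partial_sv}{X}\geq-|a'||X|-(1+b^2)g^2\big(m(1-\beta)+\mu f^2+2|q|\big).
\]
Finally, a direct computation and the inequality $ab\leq0$ give
\[
h^2-(fgh_\theta)^2=(a-b\mu g^4)(a-mb-b\mu f^4)\geq a^2-mab+mb^2\mu g^4 .
\]

We add these estimates, and use \eqref{riccati} and $w=g^2(m+2+m\mu)$. The result is
\[
\lambda+w+\G[Z]\geq|a'|(1-|X|)+g^2A+b^2g^2B,
\]
where
\begin{align*}
A&=m\beta+2(1-|q|)+(m-f^2)\mu\geq0,\\
B&=m\beta+(1-|q|)^2+\mu(mg^2-f^2-f^4)-\frac{g^2}{f^2}\sum|\zeta_i|^2 .
\end{align*}
By \eqref{defect} and $m\geq14$,
\[
B\geq(m-4)\beta+\mu\big((m-8)g^2-2f^2\big)\geq\mu\big(4(f^2-g^2)+6g^2-2f^2\big)=2\mu .
\]
Since $g^2\mu=\rho$, this is the claim.

\medskip
\noindent\emph{The region $g\geq f$.} Write $h=a-bk$ with $k=\frac{n-1}2-2f^2+f^2\rho$. Now $Z=hu-2bPu$ and $v_i=hJ_i-2b\ip{Pu}{c_iu}$, so
\begin{equation}\label{Tfar}
T_i=-\tfrac12bJ_i\nabla^Sk+b\,(c_iP-Pc_i)u .
\end{equation}
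We have $|\nabla^Sk|\leq5/2$ and $\sum|(c_iP-Pc_i)u|^2\leq nf^2+g^2\leq(n+1)/2$. Hence $\sum|T_i|^2\leq(n+5)b^2$. Since $2k+4f^2\geq n-1$ and $ab\leq0$,
\[
|Z|^2=h^2-4bhf^2+4b^2f^2\geq a^2-(n-1)ab+k^2b^2 .
\]
Also $\ip{\partial_sv}{X}\geq-|a'||X|-(1+b^2)(k+2fg)$. By \eqref{riccati},
\[
\lambda+w+\G[Z]\geq|a'|(1-|X|)+(w-k-2fg)+b^2(k^2-k-n-6).
\]
The middle term equals $(g-f)\big(\frac{n-1}2(g+f)-2f\big)+(m-f^2)\rho$, which is nonnegative. As $k\geq(n-3)/2$ and $n\geq17$, the last bracket is at least $19$, which exceeds $2\rho$.
\end{proof}

\subsection{Two parameters}
The map $Z$ is singular at $g=0$, and Lemma \ref{winding} requires an equation which is linear on the boundary of a rectangle. A parameter $\kappa\in[0,1)$ takes care of both points. Writing $\Lambda$ for the fibre $\Lambda^*\C^n$, we apply Proposition \ref{point} to
\[
V=\Lambda\oplus\Lambda,\qquad V_0=\Lambda_0\oplus0,\qquad V_1=\Lambda_1\oplus0,\qquad V_2=\Lambda_2\oplus\Lambda .
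\]
The map $\jmath u=(\kappa u,\sqrt{1-\kappa^2}\,u)$ is an isometric embedding of $\Lambda$ in $V$ which commutes with the $c_i$. On its image $g^2\geq\rho\geq1-\kappa^2$.

The second parameter is $z\in[-n/2,n/2]$. Let $\Gamma_z$ act on $p$-forms as multiplication by
\[
\gamma_p=\begin{cases}(-1)^pz&\text{if $n$ is even},\\ (-1)^p\,\ell_z(n/2-p)&\text{if $n$ is odd},\end{cases}
\qquad \ell_z(x)=\sgn(zx)\min\{|x|,|z|\}.
\]
In both cases
\begin{equation}\label{gamma}
\gamma_0=\gamma_n=z,\qquad \gamma_p\gamma_{p+1}\leq\tfrac14 .
\end{equation}
For unit vectors $u\in\Lambda$ define
\[
Z_{\kappa,z}(s,u)=\jmath^*Z(s,\jmath u)+\ii\,\Gamma_zu .
\]
This map is admissible on compact subintervals of $(-\delta,\delta)$. It is continuous in all its variables and commutes with multiplication of $u$ by unit complex numbers. For $\kappa=0$ it is linear:
\begin{equation}\label{linear}
Z_{0,z}(s,u)=\big(H(s)+\ii\Gamma_z\big)u,\qquad H=a-\tfrac{n-1}2\,b .
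\end{equation}

\begin{lemma}\label{param}
Assume that $\kappa=0$ or $|z|\leq n/2-2$. Then, for $|X|\leq1$,
\[
\lambda+\ip{\W u}{u}+\G[Z_{\kappa,z}](s,u,X)\geq|a'|(1-|X|)-\mathcal E,
\]
where $\mathcal E$ is the smaller of the two numbers
\[
2n(1-\kappa^2)\qquad\text{and}\qquad 2(n-2)-\min\{z^2,\,n(n-5)/4\}.
\]
\end{lemma}

\begin{proof}
Evaluate $Z,T_i,f,g,\rho$ at $\jmath u$. From \eqref{Z},
\[
|Z|^2-|\jmath^*Z|^2=4b^2\min\{f^2,g^2\}(1-\kappa^2)\leq2b^2\rho .
\]
In each degree $\jmath^*Z$ is a real multiple of the corresponding component of $u$, so it is orthogonal to $\ii\Gamma_zu$. The vectors associated with $Z_{\kappa,z}$ by \eqref{G} are $\jmath^*T_i+A_iu$, where
\[
A_i=-\tfrac{\ii}{2}(c_i\Gamma_z+\Gamma_zc_i)
\]
is skew-Hermitian.

We claim that $\ip{\jmath^*T_i}{A_iu}=0$. If $\kappa=0$, then $T_i=0$. Otherwise $|z|\leq n/2-2$, so $\gamma_0=-\gamma_1=\gamma_2$ and $\gamma_n=-\gamma_{n-1}=\gamma_{n-2}$. Thus $A_i$ vanishes on $\Lambda_0\oplus\Lambda_1$ and takes its values in $\Lambda_2$. By \eqref{Tnear} and \eqref{Tfar}, the $\Lambda_2$-component of $\jmath^*T_i$ is a real multiple of the $\Lambda_2$-component of $u$. The claim follows because $A_i$ is skew.

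Proposition \ref{point} now gives
\[
\lambda+\ip{\W u}{u}+\G[Z_{\kappa,z}]\geq|a'|(1-|X|)+W_z(u)-w(\jmath u),
\]
where $W_z(u)=\ip{\W u}{u}+|\Gamma_zu|^2-\sum|A_iu|^2$. The form $W_z$ splits according to degree. On unit $p$-forms it is at least
\begin{equation}\label{Wp}
p(n-p)+\gamma_p^2-\tfrac14(n-p)(\gamma_p+\gamma_{p+1})^2-\tfrac14p\,(\gamma_p+\gamma_{p-1})^2 .
\end{equation}
Put $x=|n/2-p|$. If $n$ is even, or if $x\geq|z|+1$, then \eqref{Wp} equals $p(n-p)+z^2$. In the remaining case $|\gamma_p+\gamma_{p\pm1}|\leq1$ and $\gamma_p^2\geq x^2-2x\geq x^2-n$. As $p(n-p)=n^2/4-x^2$, the quantity \eqref{Wp} is then at least $n(n-5)/4$, which exceeds $2(n-2)$. Consequently
\[
W_z(u)\geq w(u),\qquad W_z(u)\geq\min\{z^2,\,n(n-5)/4\}.
\]
It remains to note that $w(\jmath u)=\kappa^2w(u)+2(n-2)(1-\kappa^2)\leq2(n-2)$.
\end{proof}

\subsection{Selecting the level}\label{select}
Fix $j\geq1$. For $x\in M$ and $y\in\R$ let
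\[
\tilde s_y(x)=\sgn(F(x)-y)\,\min_{x'\in M}\sqrt{\operatorname{dist}(x,x')^2+j^2(F(x')-y)^2}.
\]
This is the signed distance from $(x,jy)$ to the graph of $jF$ in $M\times\R$. It is continuous in $(x,y)$ and $1$-Lipschitz in $x$. Moreover
\begin{equation}\label{inclusion}
\{|\tilde s_y|<\delta\}\subset T_\delta\big(\{|F-y|\leq\delta/j\}\big).
\end{equation}
Choose $\delta'\in(0,\delta)$ with $|a'(\delta')|\geq\lambda+2n+j$, and truncate:
\[
s_y=\max\{-\delta',\min\{\delta',\tilde s_y\}\}.
\]
Let $Y=\max|F|+3$. Then $s_y\equiv\delta'$ for $y\leq1-Y$, and $s_y\equiv-\delta'$ for $y\geq Y-1$.

Let $Q=[-Y,Y]\times[-n/2,n/2]$, and choose $\kappa_0\in(0,1)$ with $2n(1-\kappa_0^2)\leq1/j$. Since $\sqrt{2n}<n/2-2$, there is a continuous function $\kappa\colon Q\to[0,\kappa_0]$ such that
\[
\kappa=\kappa_0\ \text{ if } |y|\leq Y-1\text{ and } z^2\leq2n,\qquad
\kappa=0\ \text{ if } |y|=Y\text{ or } |z|\geq n/2-2 .
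\]

\begin{prop}\label{exist}
Suppose that $n$ is even or that $M=\Sp^n$. Then for some $(y,z)\in Q$ there is a nonzero $\psi\in H^1(\Lambda)$ with
\begin{equation}\label{dirac}
D\psi=|\psi|\,Z_{\kappa(y,z),z}\big(s_y,\psi/|\psi|\big).
\end{equation}
\end{prop}

\begin{proof}
Suppose not. The right side of \eqref{dirac}, taken to be zero where $\psi=0$, satisfies the hypotheses of Lemma \ref{winding}. By \eqref{linear}, the loop of invertible operators
\[
L(y,z)=D-H(s_y)-\ii\Gamma_z,\qquad (y,z)\in\partial Q,
\]
therefore has winding number zero. We compute this number in another way.

Fix $x_0\in M$ and consider the real number $\bar H(y)=H(s_y(x_0))$. It is negative for $y=-Y$ and positive for $y=Y$. Define $\bar L(y,z)=D-\bar H(y)-\ii\Gamma_z$ on all of $Q$. By the Hodge decomposition, $L^2$ is the orthogonal sum of $\ker D$ and of planes spanned by a coexact eigenform $\alpha$ and by $d\alpha$. If $\alpha$ has degree $p$ and eigenvalue $\vartheta$, then $\bar L$ preserves this plane and has determinant
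\[
(\bar H+\ii\gamma_p)(\bar H+\ii\gamma_{p+1})+\vartheta
\]
on it. This is nonzero when $\bar H\neq0$, because $D-\ii\Gamma_z$ is skew-adjoint. It is also nonzero when $\bar H=0$, by \eqref{gamma}, since \eqref{bochner} gives $\vartheta\geq n-1$. So these planes do not contribute to the winding number. On $\ker D$, the operator $\bar L$ is multiplication by $-(\bar H+\ii z)$, which winds once around the origin along $\partial Q$. Hence $\bar L|_{\partial Q}$ has winding number $\pm\dim\ker D\neq0$.

The loops $L$ and $\bar L$ agree on the sides $|y|=Y$. Their winding numbers therefore differ by $\pm(w_+-w_-)$, where $w_\pm$ is the winding number of the path $y\mapsto L(y,\pm n/2)$ followed by the reverse of the path $y\mapsto\bar L(y,\pm n/2)$. We reach a contradiction by showing that
\begin{equation}\label{sides}
w_+=w_- .
\end{equation}
Let $\varepsilon$ be the operator equal to $(-1)^p$ on $p$-forms.

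\emph{Let $n$ be even.} For any bounded real function $h_0$,
\[
\varepsilon(D-h_0-\ii\Gamma_z)=(\varepsilon D-\varepsilon h_0)-\ii z .
\]
The operator in brackets on the right is self-adjoint, so the whole operator is invertible for $z\neq0$. The linear homotopy from $H(s_y)$ to $\bar H(y)$ shows that $w_+=w_-=0$.

\emph{Let $n$ be odd and $M=\Sp^n$.} Put $\hat c_i=e_i\wedge-\iota_{e_i}$. The operators $\varepsilon\hat c_i$ are Hermitian and commute with every $c_k$. Thus $\nabla_i^\pm=\nabla_i\pm\frac{\ii}2\varepsilon\hat c_i$ are unitary connections compatible with Clifford multiplication. Since $\sum c_i\hat c_i=n-2p$ on $p$-forms,
\[
\sum_ic_i\nabla_i^\pm=D-\ii\Gamma_{\pm n/2}.
\]
On the unit sphere, the curvature of $\nabla$ on $(e_i,e_k)$, $i\neq k$, is $\frac12(c_ic_k-\hat c_i\hat c_k)$. It follows that $\nabla^+$ and $\nabla^-$ both have curvature $\frac12c_ic_k$.

Consider the bundle of endomorphisms of $\Lambda$ which commute with all the $c_i$. On it the connection $G\mapsto\nabla^+\circ G-G\circ\nabla^-$ is flat. As $\Sp^n$ is simply connected, there is a parallel section $G$ equal to the identity at one point. It is unitary, commutes with multiplication by functions, and conjugates $D-\ii\Gamma_{-n/2}$ to $D-\ii\Gamma_{n/2}$. So the loops defining $w_+$ and $w_-$ are conjugate, and \eqref{sides} holds.
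\end{proof}

\subsection{End of the proof}\label{end}
Let $(y_j,z_j,\psi_j)$ be given by Proposition \ref{exist}, and normalize $r_j=|\psi_j|$ in $L^2$. On the set $\{|\tilde s_{y_j}|\geq\delta'\}$ we have $s_{y_j}=\pm\delta'$ and $\nabla s_{y_j}=0$ a.e. Lemmas \ref{integral} and \ref{param} give
\begin{equation}\label{energy}
\int_M|\nabla r_j|^2+(\lambda+2n+j)\int_{\{|\tilde s_{y_j}|\geq\delta'\}}r_j^2\leq\lambda+\mathcal E .
\end{equation}
We always have $\mathcal E\leq2n$. Hence $|y_j|<Y-1$, for otherwise the second integral would equal $1$. If $z_j^2\leq2n$, then $\kappa=\kappa_0$ and $\mathcal E\leq1/j$. If $z_j^2>2n$, then $\mathcal E\leq0$. In either case the right side of \eqref{energy} is at most $\lambda+1/j$.

Let $j\to\infty$. Along a subsequence $y_j\to y$, and $r_j\to r$ weakly in $H^1$ and strongly in $L^2$. Then $\int r^2=1$ and $\int|\nabla r|^2\leq\lambda$. By \eqref{inclusion} and compactness, a compact set disjoint from $T_\delta(F^{-1}(y))$ lies in $\{|\tilde s_{y_j}|\geq\delta\}$ for all large $j$. By \eqref{energy}, $r$ vanishes a.e.\ on it. This proves assertion i).

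For assertion ii), the tube around a nonempty level of $x_{n+1}$ is the set of points whose latitude lies in an interval $I\subset[-\pi/2,\pi/2]$ of length at most $2\delta$. Its first eigenfunction depends only on the latitude. Multiplying by $\cos^{(n-1)/2}s$, we see that $\lambda_1$ is the first Dirichlet eigenvalue on $I$ of
\[
-\frac{d^2}{ds^2}+\frac{(n-1)(n-3)}{4\cos^2s}-\frac{(n-1)^2}4 .
\]
The potential is even and strictly increasing in $|s|$. The symmetric decreasing rearrangement of the first eigenfunction is supported in $[-\delta,\delta]$ and has no larger energy. Its energy is strictly smaller unless $I$ is symmetric, that is, unless $y=0$. \qed

\subsection{Proof of Corollary \ref{exit}}
Put $P_tr(x)=\mathbb E_x[r(X_t);\,\tau_K\geq t]$. A continuous path which leaves the closed set $K$ spends a positive time outside it. By the Feynman--Kac formula, $P_t$ is therefore the limit, as $c\to\infty$, of the semigroups generated by $\Delta-c\,\mathbf 1_{M\setminus K}$. By monotone convergence of forms \cite{Si}, it is the semigroup of the form in \eqref{lambda}.

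Let $r\geq0$ be a minimizer in \eqref{lambda}, and let $\nu$ be the probability measure with density proportional to $r$. By the symmetry of $P_t$,
\[
\mathbb P_\nu(\tau_K\geq t)=\frac{\int P_tr}{\int r}=e^{-\lambda_1(K)t}\geq e^{-\lambda t}.
\]
Integrating against $kt^{k-1}\,dt$ gives the bound for the moments.

For assertion ii), view $U=U_{\delta,n}$ as a function on the equatorial tube, where $\Delta U=-1$. Integration against $\varphi$ gives $\lambda^{-1}\leq U(0)$. Using $U$ as a test function and applying the Cauchy--Schwarz inequality, we get
\[
\lambda^{-1}\geq\frac{\int U^2}{\int U}\geq\frac{\int U}{\vol\Sp^n}\geq U(\delta/2)\,\frac{\vol T_{\delta/2}(\Sp^{n-1})}{\vol\Sp^n}.
\]
The last quotient tends to $1$. Laplace's method applied to \eqref{U} shows that both $U(0)$ and $U(\delta/2)$ are asymptotic to $\sqrt{\pi/(2n)}\,/(n\tan\delta\,\cos^{n-1}\delta)$. \qed

\subsection{Proof of Corollary \ref{gauss}}
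Give the $n$-sphere of radius $\sqrt n$ its normalized volume, and let $x$ denote its projection onto the first $k$ coordinates. This map is $1$-Lipschitz. Theorem \ref{main}, rescaled and applied to $F(x)$, provides a level $y_n$ and a function $r_n$ such that
\[
\int r_n^2=1,\qquad \int|\nabla r_n|^2\leq\lambda_{(n)}:=n^{-1}\lambda_{\delta/\sqrt n,\,n},
\]
and $r_n=0$ unless $x\in T_\delta(F^{-1}(y_n))$. Since $\cos^{n-1}(s/\sqrt n)\to e^{-s^2/2}$ uniformly on $[-\delta,\delta]$, the numbers $\lambda_{(n)}$ converge to the Gaussian eigenvalue $\lambda^\gamma$ of the slab.

Replace $r_n$ by its quadratic mean over the rotations which fix $x$. This does not increase the energy, and now $r_n=R_n(x)$ with $|\nabla r_n|^2\geq(1-|x|^2/n)|\nabla R_n|^2$. Integrating the identity $\Delta|x|^2=2k-2(1+1/n)|x|^2$ against $r_n^2$ gives
\[
\int|x|^2r_n^2\leq k+2\lambda_{(n)}^{1/2}\Big(\int|x|^2r_n^2\Big)^{1/2}.
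\]
So these second moments are bounded. In particular the tubes meet a fixed ball, and $y_n$ is bounded.

The density of $x$ converges locally uniformly to the Gaussian density. Along a subsequence, $y_n\to y$ and $R_n\to R_\infty$ weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$. The moment bound gives $\int R_\infty^2\,d\gamma=1$. Moreover $\int|\nabla R_\infty|^2\,d\gamma\leq\lambda^\gamma$, and $R_\infty$ vanishes a.e.\ outside $T_\delta(F^{-1}(y))$. \qed

\section{Proof of Theorem \ref{curv}}

In the proof of Theorem \ref{main} i), the round metric was used only to obtain \eqref{sides} for odd $n$. So the theorem is already proved for even $n$, and it suffices to establish \eqref{sides} when $n$ is odd and $\delta\geq6/n$.

The weight $\cos^{n-1}s$ decreases on $[0,\delta]$, so $\int_0^\delta\cos(\pi s/\delta)\cos^{n-1}s\,ds\geq0$. Hence the test function $\cos(\pi s/(2\delta))$ gives, for $n\geq17$,
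\begin{equation}\label{small}
\lambda\leq\frac{\pi^2}{4\delta^2}\leq\frac{\pi^2n^2}{144}<\frac{n(n-5)}4-2(n-2).
\end{equation}

Let $s\colon M\to[-\delta',\delta']$ be any $1$-Lipschitz function, and suppose that $\psi$ lies in the kernel of $D-H(s)-\ii\Gamma_{\pm n/2}$. Lemmas \ref{integral} and \ref{param}, with $\kappa=0$ and $|z|=n/2$, give
\[
\int_M\big|\nabla|\psi|\big|^2\leq\Big(\lambda+2(n-2)-\frac{n(n-5)}4\Big)\int_M|\psi|^2 .
\]
By \eqref{small}, $\psi=0$. Thus all these operators are invertible.

Apply this to the functions $s=(1-t)s_y+t\,s_y(x_0)$, $0\leq t\leq1$. We obtain a homotopy with fixed endpoints, through invertible operators, from the path $L(\cdot,\pm n/2)$ to the path $\bar L(\cdot,\pm n/2)$. Hence $w_+=w_-=0$. The conclusion of Proposition \ref{exist} therefore holds on $M$, and the argument of Section \ref{end} gives \eqref{mainineq}. \qed

\end{document}
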